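# Bayesian regression with vanishing error variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear regression, a normal likelihood with a nonparametric prior on the variance gives efficient inference when the variance is bounded away from zero. This paper determines what it gives when the error standard deviation vanishes like $|z|^\gamma$ at one point of a $d$-dimensional covariate space, up to a mildly regular factor bounded above and below. The log variance has a Gaussian process prior of Sobolev order $s>d$, and the standardized errors need only bounded conditional fourth moments. The posterior of the coefficients is asymptotically normal for every $\gamma$. If $2\gamma<d$, it is efficient. If $2\gamma=d$, the information is infinite and credible intervals remain valid. Under a continuity condition, however, the efficiency for the regression function at the zero is exactly $d/(2s)$, while a feasible estimator has efficiency one. If $2\gamma>d$, the posterior loses a power of $n$. For $d=1$ and integrated Brownian motion priors, coverage can then be arbitrarily small along a subsequence, even with normal errors. If the location of the zero is known and the remaining factor has smoothness above $d/2$, one logarithmic term in the prior recovers the known-variance posterior for every $\gamma$.

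*Keywords:* Heteroskedasticity; Infinite information; Misspecification; Semiparametric Bernstein–von Mises theorem; Gaussian process priors

## 1. Introduction

Consider the regression $Y_i=X_i'\beta_0+\epsilon_i$ with $E(\epsilon_i|X_i)=0$ and an unknown conditional variance $\sigma_0^2$. Norets (2015) showed that a Bayesian may treat the errors as normal and put a nonparametric prior on their variance. Whether or not the errors are normal, the posterior of $\beta$ is asymptotically that of someone who knows $\sigma_0$. It is centered at the generalized least squares (GLS) estimator, and its variance is the efficiency bound of Chamberlain (1987).

That theorem requires a positive lower bound on $\sigma_0$. Yet the two textbook forms of heteroskedasticity, $\sigma_0^2(z)\propto z$ and $\sigma_0^2(z)\propto z^2$, vanish at the origin. If $z$ is uniform on $[0,1]$, then $E\sigma_0^{-2}=\infty$ in both cases, and the efficiency bound for the intercept is zero. What does the posterior do when the bound it is supposed to attain is zero?

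This paper answers the question for Gaussian process priors on the log variance and an isolated zero of order $\gamma$. The posterior behaves like weighted least squares with deterministic weights that solve a convex variational problem. These weights follow $\sigma_0^{-2}$ down to distance $n^{-1/(2s)}$ from the zero, where $s$ is the Sobolev order of the prior, and then level off. GLS, in contrast, exploits observations at distance $n^{-1/d}$.

The consequences depend on where the information lies. If $2\gamma<d$, the neighborhood of the zero is negligible. If $2\gamma=d$, every dyadic shell around the zero carries about the same information, and the posterior collects the fraction $d/(2s)$ of it. For example, with $\sigma_0^2(z)=z$ and a once integrated Brownian motion prior, credible intervals for the intercept have the right coverage but are asymptotically twice as long as necessary. If $2\gamma>d$, the information used by the posterior lies where its weights are wrong, and coverage can fail.

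Earlier adaptation results for this model concern finite information. Carroll (1982) and Robinson (1987) bound the variance away from zero. So do the later Bernstein–von Mises theorems of Jeong and Ghosal (2021, Section 5.6) for heteroskedastic regression and Walker (2026, Assumption 7) for conditional moment restrictions. Faster rates due to a few precise observations are studied by Chierichetti et al. (2014) and Compton and Valiant (2024), for normal data without covariates. The rate $\sqrt{n\log n}$ at the boundary of finite information is classical in parametric problems (Woodroofe, 1972).

A prior is known to be able to shift a semiparametric posterior (Castillo, 2012), and to determine the coverage for functionals that cannot be estimated at rate $\sqrt n$ (Knapik et al., 2011). Here the posterior has no asymptotic bias and the rate is faster than $\sqrt n$, but the prior determines the variance. To my knowledge, no posterior limit has been derived for this model when the information is infinite.

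Sections 2 and 3 introduce the data generating process (DGP) and the model. Section 4 contains the general results. Section 5 treats specific priors, including the failure of coverage and a remedy. Section 6 concludes, and Section 7 contains the proofs.

## 2. Data generating process

The observations $(Y_i,Z_i)$, $i\le n$, are iid. The covariates take values in a compact convex set $\mathcal Z\subset\mathbb R^d$ with nonempty interior, and $X_i=x(Z_i)$, where $x(z)=(1,z')'$. Coordinates are chosen so that the zero of the variance is at the origin, which can be an interior or a boundary point of $\mathcal Z$. The intercept is then the value of the regression function at the zero.

Expectations of functions on $\mathcal Z$, and the norm $\|\cdot\|_2$, refer to the law of $Z_i$. The space $\mathcal W^s$ is the $L^2$ Sobolev space of order $s$ on $\mathcal Z$. Positive constants $c$ and $C$ do not depend on $n$, and $a\asymp b$ means $cb\le a\le Cb$.

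**Assumption 1.** $Y_i=X_i'\beta_0+\epsilon_i$ and $\epsilon_i=\sigma_0(Z_i)e_i$, where $E(e_i|Z_i)=0$, $E(e_i^2|Z_i)=1$ and $E(e_i^4|Z_i)\le C$. The density $f$ of $Z_i$ satisfies $f\asymp1$ on $\mathcal Z$.

**Assumption 2.** $\sigma_0(z)=|z|^\gamma e^{g(z)}$, where $\gamma\ge0$ and $g$ is bounded. For every $h\in(0,1]$ there is $g_h\in\mathcal W^s$ with
$$\|g-g_h\|_2+h^s\|g_h\|_{\mathcal W^s}\le Ch^{d/2}.\tag{1}$$

Here $s>d$ is the order of the prior in Section 3. Condition (1) describes the Besov space $B^{d/2}_{2,\infty}$, whatever the value of $s$. It holds for $g\in\mathcal W^{d/2}$, and hence for Hölder functions of any order above $d/2$.

Write $w_0=\sigma_0^{-2}$ and
$$\hat H_0=\sum_iw_0(Z_i)X_iX_i',\qquad\hat\beta_{GLS}=\hat H_0^{-1}\sum_iw_0(Z_i)X_iY_i.$$
The information $E[w_0XX']$ is finite if and only if $2\gamma<d$.

## 3. Model, prior, and penalized pseudo true values

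The working model is $Y_i|Z_i,\beta,u\sim N(X_i'\beta,e^{-u(Z_i)})$. Under the prior $\Pi$, the parameters are independent and $\beta\sim N(\underline\beta,\underline H^{-1})$. As in Goldberg et al. (1998), the log precision $u$ is a Gaussian process. Neither parameter is truncated.

**Assumption 3.** The process $u$ is centered, Gaussian and continuous. Its reproducing kernel Hilbert space (RKHS) $\mathbb H$ equals $\mathcal W^s$, with an equivalent norm, for some $s>d$.

The sample paths have regularity $s-d/2$. Thus $s>d$ corresponds to the smoothness requirement $\alpha>d/2$ in Norets (2015). Throughout,
$$h=n^{-1/(2s)},\qquad N=nh^d=h^{d-2s},$$
so that $N/\sqrt n$ grows like a power of $n$.

The Kullback–Leibler divergence is minimized at $\beta_0$ and $u_0=\log w_0$. When $\gamma>0$, the function $u_0$ is unbounded, and the relevant object is its penalized version
$$u_n=\operatorname*{argmin}_{u\in\mathbb H}\ \big\{nE\Psi(u-u_0)+\|u\|_{\mathbb H}^2\big\},\qquad\Psi(v)=e^v-1-v.\tag{2}$$
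The criterion is continuous, strictly convex and coercive, so $u_n$ exists and is unique. Put
$$w_n=e^{u_n},\qquad\rho_n=w_n/w_0.$$
The minimizer is characterized by the first order condition
$$2\langle u_n,\phi\rangle_{\mathbb H}=nE[(1-\rho_n)\phi],\qquad\phi\in\mathbb H.\tag{3}$$

**Lemma 1.** *Under Assumptions 1–3, the minimum in (2) is at most $CN$. Moreover, $\|\rho_n-1\|_2\le Ch^{d/2}$, and uniformly in $z$ and $n$,*
$$w_n(z)\asymp(h+|z|)^{-2\gamma}.\tag{4}$$

## 4. Semiparametric Bernstein–von Mises theorem

Let $\hat\beta_n$ be the weighted least squares estimator with weights $w_n(Z_i)$. For $a\ne0$, define
$$H_n=nE[w_nXX'],\qquad\Omega_n=nE[w_n\rho_nXX'],\qquad\kappa_n(a)=\frac{a'H_n^{-1}\Omega_nH_n^{-1}a}{a'H_n^{-1}a}.$$
Credible intervals are equal-tailed, with a fixed nominal level $2\Phi(q)-1$. The total variation distance is denoted by $d_{TV}$.

**Theorem 1.** *Under Assumptions 1–3,*
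$$d_{TV}\big(\Pi[\beta|\mathbf Y^n,\mathbf Z^n],\,N(\hat\beta_n,H_n^{-1})\big)\to0$$
*in probability, and $\Omega_n^{-1/2}H_n(\hat\beta_n-\beta_0)$ converges in distribution to $N(0,I)$. Moreover, $\kappa_n(a)\asymp1$, and the credible interval for $a'\beta$ has coverage*
$$2\Phi\big(q/\sqrt{\kappa_n(a)}\big)-1+o(1).\tag{5}$$

As in Norets (2015), the proof uses the normality of $\beta$ given the variance function. The main task is to localize $u$ without bounds on either parameter. To do this, each squared residual is shrunk by a factor that makes its conditional mean free of $\beta$. This can only increase the likelihood, and the resulting criterion is convex in $u$. Localization by convexity is a standard device (Hjort and Pollard, 1993), as is centering at a penalized population optimum (see, for example, Spokoiny and Panov, 2019).

The next theorem compares the posterior with GLS. Let $v_n=(H_n^{-1})_{11}$ be the variance of the intercept in the normal approximation. Let $v_{GLS}=(\hat H_0^{-1})_{11}$ be the conditional variance of the GLS intercept.

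**Theorem 2.** *Suppose Assumptions 1–3 hold. All limits of random quantities are in probability.*

*(i) If $2\gamma<d$, then*
$$d_{TV}\Big(\Pi[\sqrt n(\beta-\hat\beta_{GLS})|\mathbf Y^n,\mathbf Z^n],\,N\big(0,(E[w_0XX'])^{-1}\big)\Big)\to0.$$

*(ii) If $2\gamma=d$, then $\kappa_n(a)\to1$ for every $a\neq0$, so coverage converges to the nominal level. Also, $v_n\asymp(n\log n)^{-1}$. If $f$ and $g$ are continuous at the origin, then*
$$\frac{v_{GLS}}{v_n}\to\frac d{2s}.\tag{6}$$

*(iii) If $2\gamma>d$, then $v_n\asymp n^{-1-(2\gamma-d)/(2s)}$, whereas $v_{GLS}=O_P(n^{-2\gamma/d})$.*

The limit (6) depends on the prior only through $s$. It is unaffected by the scale of the process, the design and the error distribution. It is below one half for every prior allowed by Assumption 3.

This loss is not a necessary price for not knowing $\sigma_0$, as the following variant of the estimators of Carroll (1982) and Robinson (1987) shows. Split the sample into halves and compute least squares residuals within each. Estimate $\sigma_0^2(Z_i)$ by averaging the squared residuals from the other half within distance $r=(\log^2n/n)^{1/d}$ of $Z_i$. If this average is zero or undefined, use one instead. Let $\tilde\beta$ be the resulting feasible GLS estimator. It uses no information about the zero.

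**Proposition 1.** *Under the conditions for (6), $\hat H_0^{1/2}(\tilde\beta-\hat\beta_{GLS})\to0$ in probability.*

## 5. Examples of priors

### 5.1. Integrated Brownian motion

Let $\mathcal Z=[0,1]$. Let $u$ be a $J$ times integrated Brownian motion plus $\sum_{j=0}^J\xi_jz^j/j!$, with independent standard normal $\xi_j$. Norets (2015) uses a truncation of this process for $\sigma$. Its RKHS is $\mathcal W^s$ with $s=J+1$ and
$$\|u\|_{\mathbb H}^2=\sum_{j\le J}u^{(j)}(0)^2+\int_0^1(u^{(s)})^2$$
(van der Vaart and van Zanten, 2008, Section 4). Assumption 3 holds for all $J\ge1$. For $\sigma_0^2(z)=z$, the efficiency (6) is $1/(2J+2)$.

By Theorem 2, credible intervals are valid for $\gamma\le1/2$. This threshold is sharp.

**Theorem 3.** *Consider this prior with $J\ge1$. Let $Z_i$ be uniform, and let $e_i$ be standard normal and independent of $Z_i$. For every $\gamma>1/2$ and $\varepsilon>0$, there is a $\sigma_0$ satisfying Assumption 2 for which the coverage of the credible interval for the intercept has limit inferior below $\varepsilon$.*

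Sandwich formulas such as (5) usually reflect a misspecified likelihood (Kleijn and van der Vaart, 2012). Here the errors are normal, and the discrepancy comes from smoothing. In the construction, the fitted precision peaks where it most exceeds the true precision.

### 5.2. Matérn processes

A Matérn process of regularity $\alpha>d/2$ satisfies Assumption 3 with $s=\alpha+d/2$ (van der Vaart and van Zanten, 2011). The efficiency (6) is then $d/(2\alpha+d)$.

For $d=2$, the critical case includes every $C^3$ variance function whose only zero is interior and has a nonsingular Hessian. Indeed, after an affine change of coordinates, $\sigma_0^2(z)=|z|^2e^{2g(z)}$ with $g$ Lipschitz.

### 5.3. A prior with a logarithmic term

The location of a possible zero is often known, as when $z$ measures size. One can then add the multiplicative specification of Park (1966) and Harvey (1976) to the prior:
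$$u(z)=G(z)+\theta\log|z|,\qquad\theta\sim N(0,1),\tag{7}$$
where $G$ satisfies Assumption 3 and is independent of $\theta$.

**Theorem 4.** *Suppose Assumption 1 holds and $\sigma_0(z)=|z|^\gamma e^{g(z)}$, where $\gamma\ge0$ and $g\in\mathcal W^t$ for some $t>d/2$. Under the prior (7),*
$$d_{TV}\big(\Pi[\beta|\mathbf Y^n,\mathbf Z^n],\,N(\hat\beta_{GLS},\hat H_0^{-1})\big)\to0\quad\text{in probability}.$$

The prior does not depend on $\gamma$, and $\gamma=0$ is allowed. The posterior therefore adapts to whether the variance vanishes and how fast. When $2\gamma>d$, it attains the GLS rate $n^{-\gamma/d}$ for the intercept. With normal errors, its credible intervals are asymptotically exact for every $\gamma$. The variance functions constructed for Theorem 3 have $g$ discontinuous at the origin and are not covered.

## 6. Conclusion

For the priors and variance functions of Assumptions 2 and 3, the posterior matches GLS exactly when the information is finite. Credible intervals remain valid when the information diverges logarithmically, but the smoothness of the prior then determines their length. Beyond that point, validity can fail as well.

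The results concern one isolated zero and a fixed Gaussian prior. They do not cover random length scales or zeros along hypersurfaces. They also leave open the limit of $\kappa_n$ for an exact power $\sigma_0(z)=|z|^\gamma$ with $2\gamma>d$.

## 7. Proofs

Let $B(z,r)$ be the set of points of $\mathcal Z$ within distance $r$ of $z$. By convexity, it contains a Euclidean ball of radius $cr$ for all $z\in\mathcal Z$ and $r\le1$. The auxiliary Lemmas 2–5 follow the proof of Theorem 2.

**Proof of Lemma 1.** Let $\ell(z)=\log|z|$. Fix a smooth function $L$ on $\mathbb R^d$ that equals $\ell$ outside the unit ball, and put $\ell_h(z)=\log h+L(z/h)$. Then $\ell_h-\log(h+|z|)$ is bounded. The function $\ell-\ell_h$ is bounded above and vanishes outside $B(0,h)$. Derivatives of $\ell_h$ of order $k\ge1$ are bounded by $C(h+|z|)^{-k}$. Interpolating between the integer orders adjacent to $s$, both of which exceed $d/2$, gives
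$$\|\ell-\ell_h\|_2\le Ch^{d/2},\qquad\|\ell_h\|_{\mathbb H}^2\le CN.\tag{8}$$

By (1) and Lemma 2 with $r=h$, the functions $g_h$ are uniformly bounded. Hence for $u=-2\gamma\ell_h-2g_h$, the difference $u-u_0$ is bounded above, and $\Psi(u-u_0)\le C(u-u_0)^2$. By (1) and (8), the criterion (2) is at most $CN$ at this $u$. Therefore
$$E\Psi(u_n-u_0)\le Ch^d,\qquad\|u_n\|_{\mathbb H}^2\le CN.$$

Now consider
$$\phi=u_n+2\gamma\ell_h=(u_n-u_0)+2\gamma(\ell_h-\ell)-2g.$$
Since $|v|\le1+\Psi(v)$, we have $\int_{B(z,h)}|\phi|\le Ch^d$ for every $z$. Also $\|\phi\|_{\mathbb H}\le Ch^{d/2-s}$. Lemma 2 shows that $\phi$ is bounded, which is (4). In particular $\rho_n\le C$, so $(\rho_n-1)^2\le C\Psi(\log\rho_n)$. This gives the bound on $\|\rho_n-1\|_2$. □

**Proof of Theorem 1.** Assumption 2 enters only through (4) and $\sigma_0\asymp|z|^\gamma$. The proof therefore also applies when $\sigma_0$ depends on $n$ and these two bounds hold uniformly. They imply that $\rho_n\le C$ and that, for each $\eta>0$, $\rho_n\ge c_\eta>0$ outside $B(0,\eta h)$.

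Take $Q$ and $|\cdot|_n$ from Lemma 3. For a small fixed $\eta$,
$$nE[G^2;\,|Z|\le\eta h]\le C\eta^dN\|G\|_\infty^2\le N|G|_n^2/2.$$
It follows that $nE[\rho_nG^2]+Q(G)\ge cN|G|_n^2$. Lemma 5 thus applies with $T$ equal to the identity. It shows that the posterior merges with $N(\hat\beta_n,\hat H^{-1})$, where $\hat H=\sum_iw_n(Z_i)X_iX_i'$.

The square of an affine function at $z$ is at most $C$ times its average square over $B(z,h)$. By (4), $w_n$ varies by a bounded factor on this set. Hence $w_n(z)(x(z)'b)^2\le Cb'H_nb/N$ for all $b$, or equivalently
$$w_n(z)\,x(z)'H_n^{-1}x(z)\le C/N.\tag{9}$$

This bound has three consequences. First, the entries of $H_n^{-1/2}\hat HH_n^{-1/2}$ have variance $O(1/N)$, so this matrix tends to $I$. Second, the set $B(0,\eta h)$ contributes at most $C\eta^dH_n$ to $H_n$, so $cH_n\le\Omega_n\le CH_n$. Third,
$$\sum_iE\big|H_n^{-1/2}X_iw_n(Z_i)\epsilon_i\big|^4\le C/N,$$
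so Lyapunov's central limit theorem gives the limit law of $\hat\beta_n$. The endpoints of the credible interval are $a'\hat\beta_n\pm(q+o_P(1))(a'H_n^{-1}a)^{1/2}$, and (5) follows. □

**Proof of Theorem 2.** By Lemma 1, $\rho_n$ is bounded and tends to one in $L^2$.

(i) Since $w_0$ is integrable, dominated convergence gives $H_n/n\to E[w_0XX']$ and $E[w_0(\rho_n-1)^2]\to0$. The latter implies
$$n^{-1/2}\sum_iX_i\epsilon_i(w_n-w_0)(Z_i)\to0.$$
Thus $\sqrt n(\hat\beta_n-\hat\beta_{GLS})\to0$, and Theorem 1 gives the claim.

(ii) By (4), $Ew_n\asymp\log n$ and $\|w_n\|_2\le Ch^{-d/2}$. Lemma 1 and the Cauchy–Schwarz inequality give $E[w_n|\rho_n-1|]=O(1)$. Put
$$D_n=\operatorname{diag}(\sqrt{n\log n},\sqrt n,\dots,\sqrt n).$$
Since $w_0|Z|$ is integrable, both $D_n^{-1}H_nD_n^{-1}$ and $D_n^{-1}\Omega_nD_n^{-1}$ equal
$$\operatorname{diag}\big(Ew_n/\log n,\ E[w_0ZZ']\big)+o(1).$$
Hence $\kappa_n(a)\to1$ and $v_n\sim(nEw_n)^{-1}$.

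Suppose now that $f$ and $g$ are continuous at the origin. In polar coordinates,
$$E[w_0;\,|Z|>r]\sim A\log(1/r)\quad\text{as }r\to0,$$
where $A>0$ is $f(0)e^{-2g(0)}$ times the surface measure of the directions pointing from the origin into $\mathcal Z$. We have $E[w_n;|Z|\le h]=O(1)$. By the Cauchy–Schwarz inequality, also $E[w_0|\rho_n-1|;|Z|>h]=O(1)$. Therefore
$$Ew_n\sim A\log(1/h)=\frac{A\log n}{2s}.$$

For GLS, let $r_0=(n\sqrt{\log n})^{-1/d}$. With probability tending to one, all $|Z_i|$ exceed $r_0$. The sum $\sum_iw_0(Z_i)1\{|Z_i|>r_0\}$ has mean asymptotic to $An\log n/d$ and variance $O(n^2\sqrt{\log n})$. The other entries of $\hat H_0$ obey the law of large numbers. Thus
$$D_n^{-1}\hat H_0D_n^{-1}\to\operatorname{diag}\big(A/d,\ E[w_0ZZ']\big),\tag{10}$$
and (6) follows.

(iii) By (4), $v_n\ge1/(H_n)_{11}\ge ch^{2\gamma}/N$. Inequality (9) at $z=0$ gives the matching upper bound.

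For GLS, fix $d+1$ small closed balls in $\mathcal Z$ such that any choice of one point from each is affinely independent. Scale them toward the origin by the factor $r=Mn^{-1/d}$. With probability at least $1-(d+1)e^{-cM^d}$, each scaled ball contains an observation. Affine interpolation of these $d+1$ observations gives a linear unbiased estimator of the intercept with bounded coefficients. The Gauss–Markov theorem then gives $v_{GLS}\le Cr^{2\gamma}$. □

**Lemma 2.** *For $\phi\in\mathbb H$, $z\in\mathcal Z$ and $0<r\le1$,*
$$|\phi(z)|\le Cr^{-d}\int_{B(z,r)}|\phi|+Cr^{s-d/2}\|\phi\|_{\mathbb H}.$$

*Proof.* Extend $\phi$ to $\mathbb R^d$ with a comparable Sobolev norm. The set $(B(z,r)-z)/r$ contains a ball of radius $c$. Choose a kernel $k$ supported on this ball such that $\int pk=p(0)$ for all polynomials $p$ of degree at most $\lceil s\rceil$. It can be taken bounded uniformly in $z$ and $r$. Then $|1-\int e^{i\xi'y}k(y)dy|\le C\min(1,|\xi|^s)$. By Fourier inversion and the Cauchy–Schwarz inequality,
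$$\Big|\phi(z)-\int\phi(z+ry)k(y)dy\Big|^2\le C\|\phi\|_{\mathbb H}^2\int\frac{\min(1,|r\xi|^{2s})}{|\xi|^{2s}}d\xi\le Cr^{2s-d}\|\phi\|_{\mathbb H}^2.\qquad\square$$

For the next lemma, let $(\lambda_j,\psi_j)$ be the eigenpairs of the prior covariance operator in $L^2$. Write $G=\sum_jG_j\psi_j$, so that $\|G\|_{\mathbb H}^2=\sum_jG_j^2/\lambda_j$. Define
$$Q(G)=\frac14\sum_j\min\big(1,\sqrt{n\lambda_j}\big)\frac{G_j^2}{\lambda_j},\qquad|G|_n^2=\frac{n\|G\|_2^2+Q(G)}N.$$
Note that $Q(G)\le\|G\|_{\mathbb H}^2$.

**Lemma 3.** *For continuous $G$, $\|G\|_\infty\le C|G|_n$. If $G$ has the prior distribution of Assumption 3, then*
$$\int e^{Q}d\Pi\le e^{C\sqrt n},\qquad\Pi\big(n\|G\|_2^2+Q(G)\le C\sqrt n\big)\ge e^{-C\sqrt n}.$$

*Proof.* On the span of $\{\psi_j:\lambda_j\ge r^{2s}\}$, Lemma 2 gives
$$\|\phi\|_\infty\le Cr^{-d/2}\|\phi\|_2.\tag{11}$$
Equivalently, the squares of these eigenfunctions sum to at most $Cr^{-d}$ at every point. Integrating shows that there are at most $Cr^{-d}$ of them. Hence the ordered eigenvalues satisfy $\lambda_j\le Cj^{-2s/d}$, and $\sum_j\sqrt{\lambda_j}<\infty$.

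Let $r_k=2^{-k}h$. Let $G^{(0)}$ be the part of $G$ with $\lambda_j\ge h^{2s}$, and for $k\ge1$ let $G^{(k)}$ be the part with $r_k^{2s}\le\lambda_j<r_{k-1}^{2s}$. The definition of the norm gives $\|G^{(k)}\|_2\le Ch^{d/2}2^{-ks/2}|G|_n$. By (11),
$$\|G^{(k)}\|_\infty\le C2^{-k(s-d)/2}|G|_n.$$
Summing over $k$ proves the first claim.

Under the prior, the variables $G_j^2/\lambda_j$ are independent $\chi_1^2$. With $q_j=\min(1,\sqrt{n\lambda_j})/4$,
$$\int e^Qd\Pi=\prod_j(1-2q_j)^{-1/2},\qquad\int e^{-N|G|_n^2}d\Pi=\prod_j(1+2n\lambda_j+2q_j)^{-1/2}.$$
The logarithm of each factor is at most $C\sqrt{n\lambda_j}$ in absolute value. So for some $C_1\geq1$, the first product is at most $e^{C_1\sqrt n}$ and the second is at least $e^{-C_1\sqrt n}$. The latter implies
$$\Pi(N|G|_n^2\le2C_1\sqrt n)\ge e^{-C_1\sqrt n}-e^{-2C_1\sqrt n}.\qquad\square$$

The next two lemmas are stated so that they also serve for Theorem 4. The log precision is $u=T\omega$, where $\omega$ is a centered Gaussian element of a separable Banach space and $T$ is a continuous linear map into $C(\mathcal Z)$. Both $T$ and $\sigma_0$ may depend on $n$. On a linear subspace of prior probability one, there is an inner product norm satisfying
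$$\|T\omega\|_\infty\le C|\omega|_n.\tag{12}$$
For $b\in\mathbb R^{d+1}$, put $t_b(z)=x(z)'b/\sigma_0(z)$ and $\varphi_b=\arctan t_b$.

**Lemma 4.** *Let $(Z_i,F_i)$ be independent pairs. Each $F_i$ is a random function on $\mathbb R^2$ with $F_i(0,0)=0$ and Lipschitz constant $L_i$ on $[-C,C]\times[-\pi/2,\pi/2]$, where $C$ is as in (12). Write $F_i^{\omega,b}=F_i(T\omega(Z_i),\varphi_b(Z_i))$. For $\delta\le1$,*
$$E\sup_{|\omega|_n\le\delta,\ b}\Big|\sum_i(F_i^{\omega,b}-EF_i^{\omega,b})\Big|\le C\Big(\sum_iEL_i^2\Big)^{1/2}.$$
*If the $F_i$ do not depend on their second argument, the bound can be multiplied by $\delta$.*

*Proof.* Symmetrize, condition on the pairs, and apply the vector contraction inequality of Maurer (2016). The class contains the zero function, so absolute values cost only a factor of two. With independent random signs $\zeta_i$, it remains to bound
$$E_\zeta\sup_{|\omega|_n\le\delta}\sum_i\zeta_iL_iT\omega(Z_i)\qquad\text{and}\qquad E_\zeta\sup_b\sum_i\zeta_iL_i\varphi_b(Z_i).$$
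The second term is absent when the $F_i$ do not depend on $\varphi_b$.

By (12), the evaluation functionals have Hilbert norm at most $C$. The first term is therefore at most $C\delta(\sum_iL_i^2)^{1/2}$. The functions $\varphi_b$ are a bounded monotone transform of a vector space of dimension $d+1$. They form a VC-subgraph class with index bounded in terms of $d$. The entropy integral bounds the second term by $C(\sum_iL_i^2)^{1/2}$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7 and Corollary 2.2.8). □

**Lemma 5.** *Suppose Assumption 1 and (12) hold. Let $\omega_n$ minimize $nE\Psi(T\omega-u_0)$ plus the squared RKHS norm of $\omega$. Put $w_n=e^{T\omega_n}$ and $\rho_n=w_n/w_0$, and define $\hat\beta_n$ and $\hat H$ with these weights. Suppose there is a nonnegative quadratic form $Q$ such that:*

*(a) $c\le w_n\le n^C$ and $\rho_n\le C$ for large $n$;*

*(b) $nE[\rho_n(T\omega)^2]+Q(\omega)\ge M_n|\omega|_n^2$, where $M_n/\sqrt n\to\infty$;*

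*(c) $\int e^Qd\Pi\le e^{C\sqrt n}$ and $\Pi\big(n\|T\omega\|_2^2+Q(\omega)\le C\sqrt n\big)\ge e^{-C\sqrt n}$.*

*Then $d_{TV}\big(\Pi[\beta|\mathbf Y^n,\mathbf Z^n],N(\hat\beta_n,\hat H^{-1})\big)\to0$ in probability.*

*Proof.* *Step 1: recentering.* Write the parameters as $\beta_0+b$ and $\omega_n+\omega$, and put $v=T\omega$. As in (3), the RKHS inner product with $\omega_n$ is the continuous linear functional $\omega\mapsto\frac n2E[(1-\rho_n)v]$. By the Cameron–Martin formula, the posterior of $(b,\omega)$ has density proportional to $e^{-\Lambda}$ with respect to the prior of $b$ and the centered prior of $\omega$, where
$$\Lambda(b,\omega)=\frac12\sum_i\Big[\rho_n(Z_i)e^{v(Z_i)}\big(e_i-t_b(Z_i)\big)^2-v(Z_i)\Big]+\frac n2E[(1-\rho_n)v-\rho_n].$$

Define $\tilde\Lambda$ by replacing $(e_i-t_b)^2$ with
$$\frac{(e_i-t_b)^2}{1+t_b^2}=(e_i\cos\varphi_b-\sin\varphi_b)^2.$$
Then $\tilde\Lambda\le\Lambda$, with equality at $b=0$, and $\tilde\Lambda$ is convex in $\omega$. The replacement has conditional mean one, so for every $b$,
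$$E\tilde\Lambda(b,\omega)=\tfrac n2E[\rho_n\Psi(v)].$$
Lemma 4 with $L_i=C(1+e_i^2)$, together with Chebyshev's inequality at $(b,\omega)=(0,0)$, gives
$$\Delta_n:=\sup_{|\omega|_n\le1,\ b}|\tilde\Lambda-E\tilde\Lambda|=O_P(\sqrt n).$$

*Step 2: localization.* Fix $\delta\in(0,1]$. On the sphere $|\omega|_n=\delta$, the function $v$ is bounded, so $\Psi(v)\ge cv^2$. By (b), on this sphere,
$$\tilde\Lambda+Q\ge2c_1\delta^2M_n-\Delta_n$$
for some $c_1>0$. At $\omega=0$, the same sum is at most $\Delta_n$. With probability tending to one, $\Delta_n<c_1\delta^2M_n$. Convexity along rays then yields
$$\Lambda(b,\omega)+Q(\omega)\ge c_1\delta^2M_n\qquad\text{for all }b\text{ and all }|\omega|_n\ge\delta.$$
By (c), the integral of $e^{-\Lambda}$ over $\{|\omega|_n\ge\delta\}$ is at most $\exp(-c_1\delta^2M_n+C\sqrt n)$.

For the normalizing constant, restrict $\omega$ to the event in (c) and $b$ to $\{b'\hat Hb\le1\}$. By (a), the latter set has prior probability at least $n^{-C}$. On the former, (a) and (b) give $|\omega|_n\le1$ for large $n$, and hence $\Lambda(0,\omega)\le C\sqrt n+\Delta_n$. By the Cauchy–Schwarz inequality,
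$$\Lambda(b,\omega)-\Lambda(0,\omega)\le C+C\Big(\sum_ie_i^2\Big)^{1/2}.$$
The normalizing constant is therefore at least $\exp(-O_P(\sqrt n))$. It follows that the posterior concentrates on $\{|\omega|_n\le\delta_n\}$ for some deterministic $\delta_n\to0$.

*Step 3: conditional normality.* Put
$$\hat H(\omega)=\sum_i(w_ne^v)(Z_i)X_iX_i',\qquad S(\omega)=\sum_i(w_ne^v)(Z_i)X_i\epsilon_i.$$
Given $\omega$, the posterior of $b$ is normal with precision $\hat H(\omega)+\underline H$ and mean
$$(\hat H(\omega)+\underline H)^{-1}\big(S(\omega)+\underline H(\underline\beta-\beta_0)\big).$$
The smallest eigenvalue of $\hat H$ tends to infinity. For $|\omega|_n\le\delta_n$, we have $e^{-C\delta_n}\hat H\le\hat H(\omega)\le e^{C\delta_n}\hat H$.

Given the covariates, the vectors $\hat H^{-1/2}X_iw_n(Z_i)\epsilon_i$ are independent and centered. Their second moments sum to at most $C$, because $\rho_n\le C$. Hence $\hat H^{-1/2}S(0)=O_P(1)$. The second part of Lemma 4, applied conditionally, gives
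$$\sup_{|\omega|_n\le\delta_n}\big|\hat H^{-1/2}(S(\omega)-S(0))\big|=O_P(\delta_n).$$
Uniformly on this set, the conditional posterior of $\hat H^{1/2}b$ thus has covariance $I+o_P(1)$ and mean $\hat H^{1/2}(\hat\beta_n-\beta_0)+o_P(1)$. Integrating over $\omega$ completes the proof. □

**Proof of Proposition 1.** Let $\hat\sigma^2(z)$ be the local average computed from one half of the sample. Replacing the residuals by the errors changes $\hat\sigma(z)$ by $O_P(n^{-1/2})=o_P(r^{d/2})$, uniformly in $z$.

On a fixed fraction of $B(z,r)$, we have $\sigma_0^2\ge c(r+|z|)^d$. The Paley–Zygmund inequality gives $P(e_j^2>1/2|Z_j)\ge c$. By Chernoff's bound, with probability at least $1-2e^{-c\log^2n}$, the set $B(z,r)$ contains at most $C\log^2n$ observations from this half, of which at least $c\log^2n$ satisfy $\epsilon_j^2\ge c(r+|z|)^d$.

A union bound shows that, for a large constant $C$, capping the weight $\hat\sigma^{-2}(z)$ at $C(r+|z|)^{-d}$ changes no weight in the other half, with probability tending to one. Let $\hat\rho$ be the capped weight divided by $w_0$. It is uniformly bounded.

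By Chebyshev's inequality and the continuity of $g$ at the origin, $\hat\rho(z_n)\to1$ in probability whenever $z_n\to0$ and $|z_n|/r\to\infty$. By Lebesgue's differentiation theorem, $\hat\rho(z)\to1$ in probability for almost every fixed $z$. For an independent $Z$, it follows that
$$E[w_0(\hat\rho-1)^2;\,|Z|>r]=o(\log n),\qquad E[w_0|Z|^2(\hat\rho-1)^2]=o(1).$$
The truncation used for (10) gives $\sum_iw_0(Z_i)1\{|Z_i|\le r\}=O_P(n\log\log n)$. Summing over the other half therefore yields
$$\sum_iw_0(Z_i)(\hat\rho(Z_i)-1)^2|D_n^{-1}X_i|^2\to0.\tag{13}$$

Given the first half and all covariates, the left side of (13) is the second moment of the difference between the normalized feasible and GLS scores. By (13), (10) and the Cauchy–Schwarz inequality, the normalized weighted design matrices also differ by $o_P(1)$. Apply this argument to both halves and use (10). □

**Proof of Theorem 3.** The idea is to choose the fitted weights first and recover the variance from (3).

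*Step 1: a background variance.* Let $\bar g\in\mathcal W^s$ vanish near the origin. Mark with a bar the objects associated with $\bar\sigma(z)=z^\gamma e^{\bar g(z)}$. Repeat the proof of Lemma 1 with $g_h=\bar g$. It gives a constant $c_0>0$, *independent of $\bar g$*, such that for all large $n$, $\|\bar u_n\|_{\mathbb H}^2\le N/c_0$ and
$$c_0\le\bar w_n(z)(h+z)^{2\gamma}\le1/c_0\ \text{ on }[0,z_1],\qquad\bar\rho_n\ge c_0\ \text{ on }[h,z_1].\tag{14}$$
Here $z_1>0$ depends on $\bar g$. On $[z_1,1]$, the weights $\bar w_n$ are bounded by a constant depending on $\bar g$.

*Step 2: a profile.* Fix $M$ with $2\Phi(q\sqrt{3/M})-1<\varepsilon/4$. There is a smooth function $V$, supported in $(1,2)$ and uniquely maximized at $3/2$, such that
$$F:=2(-1)^{s+1}V^{(2s)}\quad\text{satisfies}\quad F\ge-c_0/2,\qquad F(3/2)>M.$$

To construct it, start with a smooth bump that is symmetric about $3/2$ and has a unique nondegenerate maximum there. Multiply it by $1+\eta(-1)^{s+1}|y-3/2|^{2s-1}$. Since $s\ge2$, this is a small $C^2$ perturbation for small $\eta>0$, and it preserves these properties of the maximum. The corresponding $F$ is a bounded function plus a positive point mass at $3/2$. Scale the function down until the bounded part is at least $-c_0/2$. Finally, convolve it with a sufficiently narrow smooth symmetric density that is positive at zero.

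*Step 3: a perturbation at scale $h$.* For a constant $R\ge1$ chosen below and large $n$, put
$$U_n(z)=R^{2s}V\Big(\frac z{Rh}\Big),\qquad F_n(z)=F\Big(\frac z{Rh}\Big),$$
$$u_n=\bar u_n+U_n,\qquad\rho_n=\bar\rho_n+F_n,\qquad\sigma_n^2=\rho_ne^{-u_n}.$$
Integration by parts and $h^{-2s}=n$ give $2\langle U_n,\phi\rangle_{\mathbb H}=-nE[F_n\phi]$. Thus (3) holds, and $u_n$ is exactly the minimizer (2) for the variance $\sigma_n^2$.

We have $\sigma_n(z)=\bar\sigma(z)e^{m_n(z/h)}$, where
$$2m_n(y)=\log\big(1+F(y/R)/\bar\rho_n(hy)\big)-R^{2s}V(y/R).$$
This function is supported in $[R,2R]$. On that interval, Step 1 shows that $\log\bar\rho_n(hy)$ is bounded and its $s$th derivative is bounded in $L^2$. Hence, for large $n$, the Sobolev norm of order $s$ of $m_n$ has a bound independent of $n$ and $\bar g$. Moreover, (4) and $\sigma_n\asymp z^\gamma$ hold uniformly in $n$, so (5) applies to the sequence $\sigma_n$.

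*Step 4: the variance ratio.* For the intercept,
$$\kappa_n=\frac{E[w_n\rho_n(1-\tau_nZ)^2]}{E[w_n(1-\tau_nZ)^2]},\qquad\tau_n=\frac{E[w_nZ]}{E[w_nZ^2]}.\tag{15}$$
Choose an open interval $I\subset(1,2)$ around $3/2$ on which $F>M$, and let $I_n=RhI$. There are numbers $0\le a_0<a_1$ such that $V\le a_0$ outside $I$ and $V\ge a_1$ on a subinterval of $I$. By (14), for every $\tau$,
$$E[w_n(1-\tau Z)^2;I_n]\ge cR^{-2\gamma}e^{a_1R^{2s}}h^{1-2\gamma}(1+\tau^2h^2).$$
If $\gamma>3/2$ or $\tau=0$, then for large $n$ also
$$E[w_n(1-\tau Z)^2;I_n^c]\le Ce^{a_0R^{2s}}h^{1-2\gamma}(1+\tau^2h^2).$$
The contribution of $[z_1,1]$ is of smaller order as $n\to\infty$, so $c$ and $C$ can be taken independent of $\bar g$ and $R$. Fix $R$ so large that the first bound exceeds the second.

If $\gamma>3/2$, then $I_n$ carries at least half of the denominator in (15). If $1/2<\gamma\le3/2$, it carries at least half of $Ew_n$. In this case, integrating (4) gives
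$$\tau_n^2E[w_nZ^2]=\frac{(E[w_nZ])^2}{E[w_nZ^2]}=o(Ew_n),$$
so $I_n$ eventually carries at least a third of the denominator. Since $\rho_n>M$ on $I_n$, in both cases $\kappa_n\ge M/3$. The coverage under $\sigma_n$ is therefore below $\varepsilon/2$ for all large $n$.

*Step 5: a fixed variance function.* Start from $g^{(0)}=0$. Given $g^{(k-1)}$, use it as $\bar g$ and set
$$g^{(k)}=g^{(k-1)}+m_{n_k}(\cdot/h_k),\qquad h_k=n_k^{-1/(2s)}.$$
Choose $n_k$ so that the coverage under $g^{(k)}$ at sample size $n_k$ is below $\varepsilon/2$. For $k\ge2$, require also $h_k<h_{k-1}/2$ and $2Rh_k\le\varepsilon/(4n_{k-1})$.

The perturbations have disjoint supports, so $g=\lim_k g^{(k)}$ is bounded. For $h\in(0,1]$, let $g_h$ be the sum of the perturbations with $h_k>h$. Then
$$\|g-g_h\|_2+h^s\|g_h\|_{\mathcal W^s}\le C\sum_{h_k\le h}h_k^{1/2}+Ch^s\sum_{h_k>h}h_k^{1/2-s}\le Ch^{1/2},$$
which is (1). Samples of size $n_k$ generated under $g$ and $g^{(k)}$ coincide unless some $Z_i\le2Rh_{k+1}$. This event has probability at most $\varepsilon/4$. The coverage under $g$ is thus at most $3\varepsilon/4$ at every $n_k$. □

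**Proof of Theorem 4.** With probability tending to one, all $|Z_i|$ exceed $n^{-2}$. We may therefore replace $\ell=\log|z|$ by $\ell^*=\max(\ell,-2\log n)$ in both the DGP and the prior. For $\omega=(G,\theta)$, define
$$T\omega=G+\theta\ell^*,\qquad Q(\omega)=Q(G),\qquad|\omega|_n^2=|G+\theta\ell_h|_n^2+\theta^2\log^2n.$$
The function $D=\ell^*-\ell_h$ satisfies $\|D\|_\infty\le C\log n$ and $\|D\|_2\le Ch^{d/2}$. Since $T\omega=(G+\theta\ell_h)+\theta D$, Lemma 3 gives (12). It also gives condition (c) of Lemma 5, after restricting to $|\theta|\le1/n$ in the probability bound.

Let $K\ge0$ be defined by $NK^2=n\|T\omega\|_2^2+Q(G)$. By (8) and the triangle inequality,
$$|G+\theta\ell_h|_n\le K+C|\theta|.$$
Suppose $K\le|\theta|$. Then $\|G+\theta\ell_h\|_\infty\le C|\theta|$. For fixed $\eta<1$ and large $n$, we have $D\le\log\eta+C$ on $B(0,\eta h)$. Choosing $\eta$ small makes $|T\omega|\ge|\theta|$ on this set, and hence $K^2\ge c\theta^2$. So $|\theta|\le CK$ in all cases, and
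$$n\|T\omega\|_2^2+Q(\omega)\ge\frac{cN}{\log^2n}|\omega|_n^2.\tag{16}$$

We may assume $t\le s$. Truncating the Fourier transform of an extension of $g$ gives $g_h$ with
$$\|g-g_h\|_2+h^s\|g_h\|_{\mathbb H}\le Ch^t,\qquad\|g-g_h\|_\infty\to0.$$
At $\tilde\omega=(-2g_h,-2\gamma)$, the criterion of Lemma 5 is $O(nh^{2t}+1)=o(N/\log^2n)$.

On the sphere $|\omega-\tilde\omega|_n=\delta\le1$, the function $T\omega-u_0$ is bounded. There the criterion is at least
$$c\big(n\|T\omega-u_0\|_2^2+Q(G)\big)\ge c'\delta^2N/\log^2n-Cnh^{2t},$$
by (16) applied to $\omega-\tilde\omega$. By convexity, $|\omega_n-\tilde\omega|_n\to0$. Hence $\|\rho_n-1\|_\infty\to0$.

Conditions (a) and (b) of Lemma 5 now hold, with $M_n=cN/\log^2n$. The posterior therefore merges with $N(\hat\beta_n,\hat H^{-1})$. Finally, $\hat H_0^{-1/2}\hat H\hat H_0^{-1/2}\to I$ and
$$E\Big[\Big|\hat H_0^{-1/2}\sum_iX_i\epsilon_i(w_n-w_0)(Z_i)\Big|^2\,\Big|\,\mathbf Z^n\Big]\le(d+1)\|\rho_n-1\|_\infty^2\to0.$$
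Thus $\hat H_0^{1/2}(\hat\beta_n-\hat\beta_{GLS})\to0$, and the two normal distributions merge. □

## References

Carroll, R.J., 1982. Adapting for heteroscedasticity in linear models. Ann. Statist. 10, 1224–1233.

Castillo, I., 2012. Semiparametric Bernstein–von Mises theorem and bias, illustrated with Gaussian process priors. Sankhyā A 74, 194–221.

Chamberlain, G., 1987. Asymptotic efficiency in estimation with conditional moment restrictions. J. Econometrics 34, 305–334.

Chierichetti, F., Dasgupta, A., Kumar, R., Lattanzi, S., 2014. Learning entangled single-sample Gaussians. In: Proc. ACM–SIAM Symposium on Discrete Algorithms.

Compton, S., Valiant, G., 2024. Near-optimal mean estimation with unknown, heteroskedastic variances. In: Proc. ACM Symposium on Theory of Computing.

Goldberg, P.W., Williams, C.K.I., Bishop, C.M., 1998. Regression with input-dependent noise: a Gaussian process treatment. In: Advances in Neural Information Processing Systems 10, 493–499.

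Harvey, A.C., 1976. Estimating regression models with multiplicative heteroscedasticity. Econometrica 44, 461–465.

Hjort, N.L., Pollard, D., 1993. Asymptotics for minimisers of convex processes. Technical report, Yale University.

Jeong, S., Ghosal, S., 2021. Unified Bayesian theory of sparse linear regression with nuisance parameters. Electron. J. Stat. 15. ArXiv:2008.10230.

Kleijn, B., van der Vaart, A., 2012. The Bernstein–von Mises theorem under misspecification. Electron. J. Stat. 6, 354–381.

Knapik, B.T., van der Vaart, A.W., van Zanten, J.H., 2011. Bayesian inverse problems with Gaussian priors. Ann. Statist. 39, 2626–2657.

Maurer, A., 2016. A vector-contraction inequality for Rademacher complexities. In: Algorithmic Learning Theory. Springer, pp. 3–17.

Norets, A., 2015. Bayesian regression with nonparametric heteroskedasticity. J. Econometrics 185, 409–419.

Park, R.E., 1966. Estimation with heteroscedastic error terms. Econometrica 34, 888.

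Robinson, P.M., 1987. Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. Econometrica 55, 875–891.

Spokoiny, V., Panov, M., 2019. Accuracy of Gaussian approximation in nonparametric Bernstein–von Mises theorem. ArXiv:1910.06028.

van der Vaart, A.W., van Zanten, J.H., 2008. Rates of contraction of posterior distributions based on Gaussian process priors. Ann. Statist. 36, 1435–1463.

van der Vaart, A.W., van Zanten, J.H., 2011. Information rates of nonparametric Gaussian process methods. J. Mach. Learn. Res. 12, 2095–2119.

van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer.

Walker, C.D., 2026. Semiparametric Bayesian inference for a conditional moment equality model. ArXiv:2410.16017.

Woodroofe, M., 1972. Maximum likelihood estimation of a translation parameter of a truncated distribution. Ann. Math. Statist. 43, 113–122.
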